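# Learnability of DNF with Boolean Similarity Queries: Three Examples Suffice

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A boolean similarity query asks whether some examples from a random sample satisfy a common term of the target DNF formula. Yang, Blum and Carbonell introduced these queries and asked whether, applied to pairs, they make DNF efficiently learnable under the uniform distribution. Their algorithm for unrestricted formulas handles $2^{O(\sqrt{\log n})}$ terms at constant accuracy.

We show that queries on *three* examples suffice to learn every $t$-term DNF formula in time $poly(n,t,1/\epsilon)$. This holds under every product distribution, even one with unknown and arbitrarily extreme biases. With queries on pairs, we obtain the same guarantee for all monotone and unate formulas. We also learn arbitrary formulas from pairs under the uniform distribution in time $poly(n)\,(t/\epsilon)^{O(\log\log(t/\epsilon))}$. Some assumption on the distribution is needed, since under arbitrary distributions queries of any constant size are no more useful than labels.

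The main tool is a spectral search which, whenever some conjunction correlates with the current error, finds a function that also does.

**Keywords:** DNF formulas, PAC learning, similarity queries, product distributions

## 1. INTRODUCTION

Imagine a software team that wants to predict which configurations of its product will crash. There are many independent faults, and each is triggered by some combination of settings, so the crashing configurations are described by a DNF formula. An engineer who reads a few crash reports may be able to tell that one fault is involved in all of them, even when she cannot say which settings trigger it. She can do this only for crashes that have occurred, since an invented configuration comes with no report. Are such yes/no judgments enough to learn the formula?

Yang, Blum and Carbonell [YBC13] formalized this question. They showed that yes/no judgments on pairs are useless under arbitrary distributions. Under the uniform distribution they could learn all DNF formulas from pairs only if the expert *counts* the shared terms, and their first open question asks whether the yes/no answer would do. The difference matters. A count is a sum of terms and has a sparse Fourier expansion, while the yes/no answer is again a DNF formula.

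In this paper we show that the expert need not count, provided she will look at three examples at once. For monotone formulas, two are enough.

### 1.1 Model

The target is a fixed DNF formula $f=T_1\vee\dots\vee T_t$ on $\{0,1\}^n$. We treat formulas and terms as $\{0,1\}$-valued functions. The learner is given $\epsilon$, $\delta$ and an upper bound $t$ on the number of terms. It receives labeled examples drawn independently from a distribution $D$.

An *$r$-wise boolean query* names at most $r$ examples from the sample and returns

$$k(x^{(1)},\dots,x^{(r)})=\bigvee_{\ell\le t}\ T_\ell(x^{(1)})\cdots T_\ell(x^{(r)}).$$

If one of the examples is negative the answer is $0$, so only positive examples need be shown to the expert. The learner cannot construct examples of its own.

With probability at least $1-\delta$, the learner must output a hypothesis $h$ with $\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$. The hypothesis need not be a DNF formula. It must be computable within the stated time bound and makes no queries.

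A distribution is a *product distribution* if its coordinates are independent. A formula is *unate* if no variable occurs in it with both signs.

### 1.2 Related Work

From uniform random examples alone, DNF formulas can be learned in time $n^{O(\log(t/\epsilon))}$ [Ver90]. Monotone formulas with $2^{O(\sqrt{\log n})}$ terms can be learned to constant accuracy in polynomial time [Ser04].

The closest work is [YBC13]. With pairwise boolean queries, it removes monotonicity from the result of [Ser04] and learns several structured classes, including juntas and disjoint DNF. It learns all DNF formulas only with stronger queries: numerical answers, queries on polynomially many examples at once, or queries on constructed points. We borrow its device of splitting a formula into unate pieces by means of random landmarks.

With membership queries, DNF is learnable in polynomial time under the uniform distribution, and under product distributions whose biases are bounded away from $0$ and $1$ [Jac97, KST09, Fel12]. Recent work extends query learning to certain Bayesian networks [HK25] and to agnostic labels [Ghe26]. Membership queries restricted to the neighborhood of the sample give time $poly(n)\,(t/\epsilon)^{O(\log\log(t/\epsilon))}$ [AFK13]. Bshouty, Mossel, O'Donnell and Servedio [BMOS05] showed that labels of randomly correlated points can replace membership queries. That idea is our starting point, although our sample contains no correlated points.

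Our search follows the coordinate-by-coordinate pattern of [GL89, KM93], but keeps a subspace instead of a list of parities. Truncating such a subspace after each coordinate is the method of tensor-train approximation [Ose11]. It is also used in learning quantum states [CPF+10, BBK+25]. The clipped updates that turn the search into a learner, and the observation that matching all conjunctions determines a DNF formula, come from [TTV09, KST09, Fel12]. What is new here is that overlapping similarity queries can drive the search (Lemma 3.1 and Theorem 3.2).

### 1.3 Our Results

The table lists our algorithms. Each has a further factor polynomial in $\log(1/\delta)$.

| Query size | Target | Distribution | Time | Theorem |
|---|---|---|---|---|
| 3 | any DNF | any product | $poly(n,t,1/\epsilon)$ | 3.4 |
| 2 | monotone or unate DNF | any product | $poly(n,t,1/\epsilon)$ | 4.1 |
| 2 | any DNF | uniform | $poly(n)\,(t/\epsilon)^{O(\log\log(t/\epsilon))}$ | 4.3 |

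The first row is the main result. For product distributions, it reduces the size of the boolean queries needed to learn all of DNF from polynomial to three.

The second row answers the open question of [YBC13] for all polynomial-size monotone formulas. The third raises the number of terms that pairs can handle in polynomial time from $2^{O(\sqrt{\log n})}$ to $2^{O(\log n/\log\log n)}$. It does not fully settle the question as posed: for pairs and general formulas, a factor $\log\log(t/\epsilon)$ remains in the exponent.

## 2. A HARDNESS RESULT

We first check that a third example does not make the problem trivial. The argument adapts Theorem 2.1 of [YBC13].

**THEOREM 2.1.** *Fix a constant $r$. If DNF is learnable in polynomial time under arbitrary distributions with $r$-wise boolean queries, then it is learnable in polynomial time under arbitrary distributions without queries.*

PROOF. Let $D^+$ and $D^-$ be the distributions of positive and negative examples. By [KLV94] and [Sch90], it suffices to *group-learn*: for some polynomial $m$, to learn to distinguish $m$ independent draws from $D^+$ from $m$ independent draws from $D^-$.

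Let $m=t^rN$, where $N\ge n+t+1/\epsilon+1/\delta$. Concatenate each group into one long example, choosing its class by a fair coin. Its label is given by the OR of $m$ copies of $f$, which is a DNF formula with $mt$ terms.

Some term of $f$ has probability at least $1/t$ under $D^+$. So any $r$ positive long examples share a term in a given block with probability at least $t^{-r}$, independently across blocks. They share no term with probability at most $e^{-N}$.

The assumed learner's sample has only $poly(N)$ subsets of size at most $r$. Thus, except with probability $poly(N)e^{-N}$, every query on positive examples has answer $1$. For large enough $N$, running the learner with these answers gives a group learner. □

## 3. LEARNING DNF UNDER PRODUCT DISTRIBUTIONS

We may assume that the biases of $D$ are known and lie strictly between $0$ and $1$, and that success probability $0.9$ is enough. To see this, note that each algorithm below uses a number $m$ of examples that does not depend on the biases. Estimate each bias to within $\zeta=\epsilon/(20mn)$ by a rational number in $[\zeta/2,1-\zeta/2]$, and let $D'$ be the resulting product distribution. Samples of size $m$ from $D$ and $D'$ are within total variation distance $mn\zeta\le1/20$. Running the algorithm for $D'$ with accuracy $\epsilon/4$ therefore gives error at most $\epsilon/2$ under $D$ with constant probability. Repeating $O(\log(1/\delta))$ times and selecting on a validation sample gives confidence $1-\delta$.

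We describe square roots and symmetric eigendecompositions in exact arithmetic. Only inverse-polynomial accuracy is needed in the results, so polynomially many bits of precision suffice.

### 3.1 A useful subroutine: finding a correlated function

Let $\mu$ be a product distribution on $\{0,1\}^n$ with $p_i=\Pr[a_i=1]\in(0,1)$. Inner products and norms of functions are taken under $\mu$. Throughout, $a,b,b'$ are independent draws from $\mu$, and $s=a\wedge b$ is the coordinatewise AND.

A *fork* of a function $\rho:\{0,1\}^n\to[-1,1]$ is a tuple

$$\big(a,\ b,\ b',\ \rho(a\wedge b),\ \rho(a\wedge b')\big).$$

If the target formula is monotone, then $k(x,y)=f(x\wedge y)$. Two pairwise queries with an example in common then give a fork of $f$.

Define

$$(Rv)(a)=\mathbb E_b[\rho(a\wedge b)\,v(b)],\qquad B(u,v)=\langle u,Rv\rangle .$$

We use four facts.

1. The bilinear form $B$ is symmetric.
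2. For a monotone conjunction $T$ we have $T(a)T(b)=T(s)$, so $B(T,T)=\mathbb E[\rho(s)T(s)]$.
3. We have $\langle Rv,Rv'\rangle=\mathbb E[\rho(a\wedge b)\,\rho(a\wedge b')\,v(b)\,v'(b')]$, which can be estimated from forks.
4. If $v_1,\dots,v_d$ are orthonormal, then $\sum_l\|Rv_l\|^2\le1$. This is Bessel's inequality for $b\mapsto\rho(a\wedge b)$, averaged over $a$.

The next lemma is the key step. It says that a function $v$ of the first $j$ coordinates can safely be discarded when $\|Rv\|$ is small, whichever conjunction later multiplies it.

**LEMMA 3.1.** *Let $u$ and $v$ depend only on coordinates $1,\dots,j$. Let $T$ be a monotone conjunction of variables with indices greater than $j$. Then*

$$|B(uT,vT)|\le\|u\|\,\|Rv\|.$$

PROOF. Define $\kappa_i(1)=1$ and $\kappa_i(0)=-p_i$. For any $\psi:\{0,1\}\to\mathbb R$,

$$\begin{aligned}\mathbb E[\kappa_i(a_i)\,\psi(a_ib_i)]&=p_i\big(p_i\psi(1)+(1-p_i)\psi(0)\big)-(1-p_i)p_i\psi(0)\\&=p_i^2\,\psi(1)\ =\ \mathbb E[a_ib_i\,\psi(a_ib_i)].\end{aligned}$$

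Now write

$$B(uT,vT)=\mathbb E\Big[\rho(a\wedge b)\,u(a)\,v(b)\prod_{i\in T}a_ib_i\Big].$$

Take $i\in T$ and condition on all other coordinates of $a$ and $b$. Then $u(a)$, $v(b)$ and the other factors of the product are constants, while $\rho(a\wedge b)$ is a function of $a_ib_i$. So we may replace the factor $a_ib_i$ by $\kappa_i(a_i)$.

Doing this for each $i\in T$ in turn gives $B(uT,vT)=\langle u\kappa,Rv\rangle$, where $\kappa(a)=\prod_{i\in T}\kappa_i(a_i)$. Since $|\kappa|\le1$, the Cauchy–Schwarz inequality finishes the proof. □

The bound depends on neither the width of $T$ nor the biases. This is why our results hold for all product distributions.

**THEOREM 3.2.** *There is an algorithm that is given $\gamma,\delta\in(0,1)$ and independent forks of $\rho:\{0,1\}^n\to[-1,1]$, and runs in time $poly(n,1/\gamma,1/\delta)$. With probability at least $1-\delta$, it does one of the following.*

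*(a) It correctly reports that $|\mathbb E[\rho(s)T(s)]|\le\gamma$ for every monotone conjunction $T$, including the empty one.*

*(b) It outputs a polynomial-time computable function $G$ with $\mathbb E[G(s)^2]\le1$ and $\mathbb E[\rho(s)G(s)]\ge\gamma/4$.*

PROOF. Let $\theta=\gamma/(8n)$ and $\beta_j(a)=(a_j-p_j)/\sqrt{p_j(1-p_j)}$. We build spaces $V_j$ of functions of the first $j$ coordinates, each with an orthonormal basis.

**Algorithm:**

1. Let $V_0$ be spanned by the constant function $1$.
2. For $j=1,\dots,n$:
   - Let $W_j$ have the orthonormal basis consisting of $v$ and $v\beta_j$, for each basis function $v$ of $V_{j-1}$.
   - From fresh forks, compute a symmetric estimate of the matrix of the form $\langle Rv,Rv'\rangle$ on $W_j$.
   - Let $V_j$ be spanned by the eigenvectors of this estimate with eigenvalue at least $\theta^2$. Abort if $\dim V_j>2/\theta^2$.
3. From fresh forks, compute a symmetric estimate of the matrix of $B$ on $V_n$.
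4. If this estimate has no eigenvalue of magnitude at least $3\gamma/8$, report (a). Otherwise let $v$ be a unit eigenvector for such an eigenvalue, let $\sigma$ be the sign of the eigenvalue, and output
$$G(s)=\sigma\,\mathbb E[v(a)v(b)\mid a\wedge b=s].$$

*Estimation.* Each matrix has dimension at most $4/\theta^2$. Each entry is the mean of a variable $\rho(a\wedge b)\rho(a\wedge b')v(b)v'(b')$ or $\rho(a\wedge b)v(a)v'(b)$, where $v$ and $v'$ have unit norm. By independence, these variables have second moment at most $1$.

With $N$ forks, the expected squared Frobenius error is thus at most $16/(\theta^4N)$, and symmetrizing does not increase it. By Markov's inequality, a polynomial $N$ makes all $n+1$ estimates accurate to $\theta^2/2$ in operator norm, with probability at least $1-\delta$. Assume this happens.

Each retained unit eigenvector has $\|Rv\|^2\ge\theta^2/2$. By fact 4, the algorithm does not abort. Also, every $e\in W_j$ orthogonal to $V_j$ satisfies

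$$\|Re\|\le2\theta\|e\|.\tag{1}$$

*Every conjunction is accounted for.* Let $T=\tau_1\cdots\tau_n$ be a monotone conjunction, where each $\tau_i$ is $a_i$ or $1$. Write $T_{>j}=\prod_{i>j}\tau_i$.

Put $A_0=1$. Given $A_{j-1}\in V_{j-1}$, let $A'_j=A_{j-1}\tau_j$, which lies in $W_j$. Let $A_j$ be the orthogonal projection of $A'_j$ onto $V_j$, and let $e_j=A'_j-A_j$. All these functions have norm at most $1$ and depend only on the first $j$ coordinates.

Let $\Phi_j=B(A_jT_{>j},A_jT_{>j})$. Since $A_{j-1}T_{>j-1}=A'_jT_{>j}$ and $B$ is symmetric,

$$\Phi_{j-1}-\Phi_j=B\big((A'_j+A_j)T_{>j},\ e_jT_{>j}\big).$$

By Lemma 3.1 and (1), this has magnitude at most $4\theta$. Summing over $j$ gives

$$|B(T,T)-B(A_n,A_n)|\le4n\theta=\gamma/2.\tag{2}$$

*The output.* The last estimate has error at most $\theta^2/2\le\gamma/8$. If the algorithm reports (a), then $|B(A_n,A_n)|\le\gamma/2$. So the report is correct by (2) and fact 2.

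Otherwise $\mathbb E[\rho(s)G(s)]=\sigma B(v,v)\ge\gamma/4$. Jensen's inequality gives $\mathbb E[G(s)^2]\le\mathbb E[v(a)^2v(b)^2]=1$.

*Evaluating $G$.* The vector of basis functions of $V_j$ is obtained from that of $V_{j-1}$ by multiplying by a known matrix $M_j(a_j)$. Hence $v(a)=c^{\top}M_n(a_n)\cdots M_1(a_1)$ for a known vector $c$. Given $s$, the pairs $(a_j,b_j)$ are independent. Therefore

$$G(s)=\sigma\,(c\otimes c)^{\top}Q_n(s_n)\cdots Q_1(s_1),\qquad Q_j(s_j)=\mathbb E\big[M_j(a_j)\otimes M_j(b_j)\mid a_jb_j=s_j\big].$$

Each $Q_j(s_j)$ is an explicit average of at most three matrices of polynomial size. □

### 3.2 Learning monotone DNF from forks

Forks reveal labels only at points $a\wedge b$, whose distribution can be nearly disjoint from $\mu$. We first learn the formula at those points, and then transfer the result to $\mu$.

**THEOREM 3.3.** *Let $\varphi$ be a monotone DNF formula with at most $t$ terms. From forks of $\varphi$, in time $poly(n,t,1/\epsilon,1/\delta)$, we can find a hypothesis $h$ such that $\Pr_{a\sim\mu}[h(a)\ne\varphi(a)]\le\epsilon$ with probability at least $1-\delta$.*

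PROOF. Set $\eta=\epsilon/(2t)$ and $\gamma=\epsilon\delta\eta/(72t)$.

*First stage.* We maintain a function $H:\{0,1\}^n\to[0,1]$, initially $0$. Since we can evaluate $H$, a fork of $\varphi$ yields a fork of $\rho=\varphi-H$. Apply Theorem 3.2 to $\rho$. If it returns $G$, replace $H$ by $H+(\gamma/4)G$ clipped to $[0,1]$, and repeat.

Clipping cannot increase the distance to $\varphi$. So each update lowers $\mathbb E[(\varphi(s)-H(s))^2]$ by at least $2(\gamma/4)^2-(\gamma/4)^2=\gamma^2/16$. There are therefore at most $16/\gamma^2$ updates. We choose the confidence of the calls so that all succeed with probability at least $1-\delta/3$, and we stop if the bound on updates is exceeded. The function $H$ is evaluated by replaying the updates.

At the end, $|\mathbb E[(\varphi-H)T]|\le\gamma$ for every monotone conjunction $T$, where expectations are over $s$. Since $\varphi=1$ on each of its terms $T_\ell$,

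$$\mathbb E[\varphi(1-H)]\le\sum_\ell\mathbb E[T_\ell(1-H)]=\sum_\ell\mathbb E[T_\ell(\varphi-H)]\le t\gamma .$$

Now use the identity $|\varphi-H|=2\varphi(1-H)-(\varphi-H)$ and the guarantee for the empty conjunction. This gives

$$\mathbb E|\varphi(s)-H(s)|\le(2t+1)\gamma\le3t\gamma.\tag{3}$$

*Second stage.* Call a term *heavy* if it has probability at least $\eta$ under $\mu$. Draw and store $m=O(\eta^{-1}\log(3t/\delta))$ points $b^{(1)},\dots,b^{(m)}$ from $\mu$. Define

$$h(a)=1\quad\text{if and only if}\quad\frac1m\sum_{l=1}^m H(a\wedge b^{(l)})\ge\frac\eta4 .$$

By a Chernoff bound, with probability at least $1-\delta/3$, every heavy term is satisfied by at least an $\eta/2$ fraction of the stored points.

Let $\Delta(a)=\frac1m\sum_l|\varphi-H|(a\wedge b^{(l)})$. By (3) and Markov's inequality, with probability at least $1-\delta/3$ we have $\mathbb E_a[\Delta(a)]\le9t\gamma/\delta$. In that case

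$$\Pr_a[\Delta(a)\ge\eta/4]\le\frac{36t\gamma}{\delta\eta}=\frac\epsilon2 .$$

Consider a point $a$ with $\Delta(a)<\eta/4$. If $\varphi(a)=0$, then by monotonicity every $\varphi(a\wedge b^{(l)})$ is $0$, so $h(a)=0$. If $a$ satisfies a heavy term, then at least an $\eta/2$ fraction of these values are $1$, so $h(a)=1$. The positive points that satisfy no heavy term have probability at most $t\eta=\epsilon/2$. The total error is at most $\epsilon$. □

### 3.3 Learning arbitrary DNF from queries on three examples

**THEOREM 3.4.** *Under every product distribution, every $t$-term DNF formula can be learned with 3-wise boolean queries in time $poly(n,t,1/\epsilon,\log(1/\delta))$.*

PROOF. Draw $m=\lceil(2t/\epsilon)\ln(20t)\rceil$ landmark examples. For a landmark $z$, let $f_z$ be the OR of the terms that $z$ satisfies. With probability at least $0.95$, every term of probability at least $\epsilon/(2t)$ is satisfied by some landmark. Then $\bigvee_zf_z$ differs from $f$ with probability at most $\epsilon/2$.

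Fix a landmark $z$. Let $a(x)\in\{0,1\}^n$ indicate the coordinates on which $x$ agrees with $z$. For $x\sim D$, the vector $a(x)$ has a known product distribution. Let $\varphi_z$ be the monotone formula obtained from $f_z$ by erasing all negations.

A term satisfied by $z$ is satisfied by $x$ exactly when $x$ agrees with $z$ on the variables of that term. Hence

$$f_z(x)=\varphi_z(a(x)),\qquad k(z,x,y)=\varphi_z\big(a(x)\wedge a(y)\big).$$

So for three fresh examples $x,y,y'$, the queries $k(z,x,y)$ and $k(z,x,y')$ give a fork of $\varphi_z$.

Apply Theorem 3.3 with error $\epsilon/(2m)$ and failure probability $1/(20m)$ to obtain a hypothesis $h_z$ for $f_z$. With probability at least $0.9$, the hypothesis $\bigvee_zh_z$ has error at most $\epsilon$. The reduction at the start of this section completes the proof. □

The theorem also tolerates a fallible expert. Suppose each answer is flipped independently with a known probability $\lambda<1/2$. Replace each answer $o$ by $(o-\lambda)/(1-2\lambda)$. No query is ever repeated, so the estimates in Theorem 3.2 remain unbiased. Their second moments grow by only a factor $poly(1/(1-2\lambda))$.

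## 4. LEARNING DNF FROM PAIRWISE QUERIES

### 4.1 Monotone and unate formulas

The landmark above served only to fix the signs of the literals. In a unate formula, the signs that matter can be estimated instead.

**THEOREM 4.1.** *Under every product distribution, every unate $t$-term DNF formula can be learned with pairwise boolean queries in time $poly(n,t,1/\epsilon,\log(1/\delta))$.*

PROOF. Since the formula is unate, some unknown $z$ satisfies all its terms. Let $a$ and $b$ be the agreement vectors of independent examples $x$ and $y$ with $z$, and let $s=a\wedge b$. Then $f(x)=\varphi(a)$ and $k(x,y)=\varphi(s)$ for a monotone formula $\varphi$.

Let $m$ be the number of forks that Theorem 3.3 uses for error $\epsilon/2$ and failure probability $1/40$. Put

$$\eta=\frac{\epsilon}{8t},\qquad \xi=\min\Big\{\frac1{320\,mn},\ \frac{\epsilon\eta}{16n}\Big\}.$$

Let $p_i=\Pr[a_i=1]$, and let $\pi_i$ be the probability that flipping $s_i$ changes $\varphi(s)$. Then

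$$\mathrm{Cov}\big(k(x,y),x_i\big)=\pm\,p_i^2(1-p_i)\,\pi_i,$$

with the plus sign when $z_i=1$ and the minus sign when $z_i=0$. Estimate all these covariances to within $\xi$, with total failure probability $1/40$. Guess each $z_i$ from the sign of its estimate, and let $J$ be the set of wrong guesses.

For $i\in J$ we have $p_i^2(1-p_i)\pi_i\le\xi$. So resampling $s_i$ changes $\varphi(s)$ with probability $2p_i^2(1-p_i^2)\pi_i\le4\xi$. Resampling all the coordinates in $J$ changes it with probability at most $4n\xi$. By averaging, some way of fixing these coordinates gives a monotone formula $\varphi'$, with at most $t$ terms, such that

$$\Pr[\varphi(s)\ne\varphi'(s)]\le4n\xi .\tag{4}$$

Run the algorithm of Theorem 3.3 on agreement vectors formed with the guessed $z$. The formula $\varphi'$ does not read $J$, so the wrong guesses do not affect its values. By (4), except with probability $8mn\xi\le1/40$, all the answers are those of forks of $\varphi'$. Hence, with probability at least $0.9$, we learn $\varphi'$ to error $\epsilon/2$.

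It remains to compare $\varphi(a)$ with $\varphi'(a)$. Suppose $a$ satisfies a term of one formula that has probability at least $\eta$, while the other formula is $0$ at $a$. By monotonicity, the two formulas then differ at $a\wedge b$ with probability at least $\eta$ over $b$. So (4) gives

$$\Pr[\varphi(a)\ne\varphi'(a)]\le2t\eta+4n\xi/\eta\le\epsilon/2 .\qquad\square$$

### 4.2 Arbitrary formulas

Now let $D$ be uniform. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\hat q(S)=\mathbb E[q\chi_S]$ and $\|\hat q\|_1=\sum_S|\hat q(S)|$.

We will learn the *degree function* $g(x)=\mathbb E_y[k(x,y)]$. It vanishes on negative examples, and on a term $T$ it is at least $\Pr[T]$.

Exchanging $x_i$ with $y_i$ in a single coordinate leaves $k(x,y)$ unchanged. Therefore

$$\hat g(S)=\mathbb E\big[k(x,y)\,\chi_{S\setminus I}(x)\,\chi_I(y)\big]\qquad\text{for every }I\subseteq S.\tag{5}$$

**LEMMA 4.2.** *Let $\eta=\epsilon/(2t)$, $\tau=\epsilon\eta^2/24$ and $L\ge1$. Suppose some function $q$ has $\|g-q\|\le\tau$ and $\|\hat q\|_1\le L$. Then, given $L$, we can learn $f$ with pairwise boolean queries in time $poly(n,t,1/\epsilon,L,\log(1/\delta))$.*

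PROOF. Define

$$\nu(I)=\mathbb E_x\Big[\big(\mathbb E_y[k(x,y)\chi_I(y)]\big)^2\Big]=\mathbb E\big[k(x,y)\,k(x,y')\,\chi_I(y)\,\chi_I(y')\big].$$

This can be estimated with pairwise queries. Parseval's identity gives $\sum_I\nu(I)\le1$. By (5) and the Cauchy–Schwarz inequality, $\nu(I)\ge\hat g(S)^2$ whenever $I\subseteq S$.

Let $\theta=\tau/L$, and start with the list $\{\emptyset\}$. For $j=1,\dots,n$, consider $I$ and $I\cup\{j\}$ for each $I$ on the list. Estimate their values of $\nu$ to within $\theta^2/4$, and keep the sets whose estimate is at least $\theta^2/2$. The list never exceeds $4/\theta^2$ sets. At the end it contains every $S$ with $|\hat g(S)|\ge\theta$.

Let $g_0$ be the part of the Fourier expansion of $g$ outside the list. Its coefficients have magnitude less than $\theta$, and $\|g_0\|\le1$. So

$$\|g_0\|^2=\langle g_0,q\rangle+\langle g_0,g-q\rangle\le\theta L+\tau=2\tau .$$

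Estimate each listed coefficient of $g$ to within $\theta\sqrt\tau/2$. This gives an explicit polynomial $\tilde g$ with $\|g-\tilde g\|^2\le3\tau$.

Predict $1$ exactly when $\tilde g(x)\ge\eta/2$. There are two ways to make a mistake. The first is $|g(x)-\tilde g(x)|\ge\eta/2$, which has probability at most $12\tau/\eta^2=\epsilon/2$. The second is that $x$ is positive but satisfies only terms of probability less than $\eta$, which has probability at most $t\eta=\epsilon/2$. □

We need one published bound, due to Mansour [Man95] (see also [O'D14, Section 4.4]). There is an absolute constant $C$ such that, for all $w,d\ge1$, every DNF formula $F$ of width at most $w$ satisfies

$$\sum_{|S|\le d}|\hat F(S)|\le(Cw)^d .$$

**THEOREM 4.3.** *Under the uniform distribution, every $t$-term DNF formula can be learned with pairwise boolean queries in time $poly(n,\log(1/\delta))\,(t/\epsilon)^{O(\log\log(t/\epsilon))}$.*

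PROOF. Let $\tau$ be as in Lemma 4.2, and let $w=\lceil2\log_2(2t/\tau)\rceil$. Define $k'$ and $g'$ like $k$ and $g$, but using only the terms of width at most $w$. Since $0\le g-g'\le1$,

$$\|g-g'\|^2\le\Pr[k\ne k']\le t\,4^{-w}.$$

By (5), each $\hat g'(S)$ occurs as $2^{|S|}$ different Fourier coefficients of $k'$, and different sets $S$ use different coefficients. Parseval's identity for $k'$ then gives $\sum_S2^{|S|}\hat g'(S)^2\le1$. So the part $q$ of $g'$ of degree at most $w$ satisfies

$$\|g-q\|\le\sqrt t\,2^{-w}+2^{-w/2}\le\tau .$$

The set $U$ of coordinates on which $x$ and $y$ agree is independent of $x$. Moreover $k'(x,y)=F_U(x)$, where $F_U$ is the OR of the terms of width at most $w$ whose variables all lie in $U$. Thus $g'=\mathbb E_U[F_U]$ is an average of DNF formulas of width at most $w$. Mansour's bound gives

$$\|\hat q\|_1\le(Cw)^w=(t/\epsilon)^{O(\log\log(t/\epsilon))},$$

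and Lemma 4.2 applies. □

The same lemma gives polynomial time when the terms do not overlap heavily.

**COROLLARY 4.4.** *Under the uniform distribution, polynomial-size DNF formulas in which each example satisfies $O(\log n)$ terms can be learned with pairwise boolean queries in polynomial time.*

PROOF. For a set $A$ of terms, let $T_A$ be their conjunction. Inclusion–exclusion gives

$$g=\sum_{A\ne\emptyset}(-1)^{|A|+1}\Pr[T_A]\,T_A .$$

Each $T_A$ has $\|\hat T_A\|_1\le1$. Hence $\|\hat g\|_1\le\sum_A\Pr[T_A]=\mathbb E[2^{N(x)}]$, where $N(x)$ is the number of terms that $x$ satisfies. This is $poly(n)$, so Lemma 4.2 applies with $q=g$. □

## 5. OPEN QUESTIONS

- Can the factor $\log\log(t/\epsilon)$ be removed from Theorem 4.3? Lemma 3.1 does not extend directly. For example, replace each term of a monotone formula by all its sign patterns. Then $k(x,y)$ depends only on where $x$ and $y$ agree, and averaging over $y$ leaves a constant.
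- Can queries of constant size produce a DNF hypothesis in polynomial time?
- Which distributions between those of Theorem 3.4 and Theorem 2.1 permit learning with queries of constant size? Mixtures of product distributions are a natural next case.
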